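# A Short Completeness Proof for Counterfactual Identification from Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations and experiments occupy the first two layers of Pearl's causal hierarchy, while questions about what would have happened belong to the third. Correa, Lee and Bareinboim (2021) proposed the algorithm ctfID for answering such questions from any given collection of observations and experiments. Their main theorem states that it succeeds exactly on the identifiable queries. We give a short, self-contained proof. Whenever the algorithm fails, we perturb a model with independent responses so that the query changes and the data do not. One kind of perturbation covers every way of failing, and multiple experiments are handled by inclusion–exclusion. No earlier completeness theorem is used. The resulting models are strictly positive, disagree at the very values named in the query, and live on domains prescribed in advance.

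## 1 Introduction

Asking whether a patient who died under treatment would have survived without it means comparing two incompatible histories of one individual. A structural causal model (SCM) gives such events a probability [2, 10], but no single study records both histories. The identification problem asks when a causal diagram and the available studies nevertheless determine that probability.

For causal effects and observational data, the method of Tian and Pearl [14] was proved complete in [5, 12]. Arbitrary collections of experiments were treated in [8] and, with attention to positivity, in [7]. For counterfactuals, Shpitser and Pearl [13] considered the case in which all experiments are available. Correa, Lee and Bareinboim [3] joined these lines of work with the algorithm ctfID and its completeness theorem [3, Thm. 5]. Later work covers counterfactual data [11] and Markov equivalence classes of diagrams [9].

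The hard direction is that failure implies non-identifiability. The algorithm writes the query as a sum of products and fails on one factor. One needs two models that agree on all the experiments at once, and whose disagreement on that factor survives the product and the sum.

A small case shows our approach. Take binary variables with $X_1\to Y\leftarrow X_2$ and $X_1\leftrightarrow Y\leftrightarrow X_2$. The query is $P(Y_{00}=1)$, and each treatment can be randomized, but not both together. Start with all responses independent fair coins. Then bias $Y_{00}$ among the units whose natural treatments are $X_1=X_2=1$. Neither experiment reveals $Y_{00}$ for these units. Their indicator is proportional to

$$\bigl(1-(-1)^{X_1}\bigr)\bigl(1-(-1)^{X_2}\bigr).$$

When this product is expanded, the constant summand changes the query. The other three have mean zero and serve only to hide the change from the data. We show that this pattern is general:

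1. We describe simple perturbations, called *bumps*, that SCMs realize exactly, and we find one that changes the whole query (Section 2).
2. We show that when ctfID fails, this bump is either invisible in the data or can be hidden by inclusion–exclusion. This proves completeness, nested queries included (Section 3).

The statement in [3] needs conventions on positivity, on domains, and on summands that are identically zero. We make them explicit, and Section 4 shows why each is necessary.

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on $\mathbf V$. A variable $V$ has parents $\mathbf{Pa}_V$ and a finite domain $\mathfrak X_V$ with at least two values. For an assignment $\mathbf v$, we write $\mathbf v(V)$ for its value at $V$ and $\mathbf v\cap\mathbf A$ for its restriction to $\mathbf A$. The *c-components* of the induced subgraph $\mathcal G[\mathbf A]$ are its connected components under bidirected edges. The point mass at $a$ is $\delta_a$.

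An SCM has mutually independent exogenous variables and an equation $V=f_V(\mathbf{Pa}_V,\mathbf U_V)$ for each $V$. It *induces* $\mathcal G$ if its parent sets are those of $\mathcal G$, and $\mathbf U_V$ meets $\mathbf U_W$ exactly when $V\leftrightarrow W$. An intervention replaces the equations of the variables it sets.

## 2 SCMs and Response Tables

We use the response-function view of an SCM [1]. An *entry* of $V$ is a counterfactual $V_{\mathbf{pa}}=f_V(\mathbf{pa},\mathbf U_V)$, one for each assignment $\mathbf{pa}$ to its parents. A *table* gives a value to every entry of every variable. Thus an SCM defines a distribution on a finite set of tables. Two disjoint sets of variables with no bidirected edge between them have independent entries, since they use disjoint sets of exogenous variables.

If $\mathbf v$ assigns values to the parents of $V$, let $V[\mathbf v]$ be the entry that it selects. Put $\mathbf A[\mathbf v]=\{V[\mathbf v]:V\in\mathbf A\}$. For a full assignment $\mathbf v$, define

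$$D(\mathbf A,\mathbf v)=\{V[\mathbf v]=\mathbf v(V)\text{ for all }V\in\mathbf A\},\qquad Q[\mathbf A](\mathbf v)=P\bigl(D(\mathbf A,\mathbf v)\bigr).\tag{1}$$

The event says that $\mathbf v$ solves the equations of $\mathbf A$. So $Q[\mathbf A]$ is the distribution of $\mathbf A$ under intervention on all other variables, the *c-factor* of [14].

### 2.1 Nested Counterfactuals as Events

Consider the event $E=\{\mathbf Y_*=\mathbf y_*\}$, a finite conjunction of possibly nested counterfactuals. As in [3], we drop each subscript that has no directed path to its variable avoiding the other subscripts. A counterfactual that sets its own variable is replaced by that setting. Trivially true and repeated conjuncts are removed. If a conjunct is trivially false, or one counterfactual is given two values, the probability is $0$ and there is nothing to prove.

Now unfold the equations backwards from $\mathbf Y_*$. A counterfactual $W_{\mathbf x}$ has one *argument* for each parent $T$ of $W$. If $\mathbf x$ sets $T$, the argument is that setting, which is a constant or a counterfactual of $T$. Otherwise it is $T_{\mathbf x}$, simplified as above. Call the counterfactuals reached in this way *nodes*, counting those of $\mathbf Y_*$. Let $\mathbf W_*$ be the set of nodes and $\mathbf W$ the set of their underlying variables. For an unnested query, $\mathbf W_*$ is the ancestral set of [3, Def. 3]. We use two properties:

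- The value of a node is the value of the entry selected by its arguments.
- Every node outside $\mathbf Y_*$ is an argument of another node.

In particular, $E$ depends only on entries of variables in $\mathbf W$.

Let $\mathbf w_*$ be an assignment to the nodes that extends $\mathbf y_*$. Once $\mathbf w_*$ is substituted into the arguments, each node prescribes a value for one entry. By induction along a topological order, $\mathbf W_*=\mathbf w_*$ holds exactly when all these prescriptions hold. If an entry is prescribed two different values, this event is empty and we discard $\mathbf w_*$. Otherwise the prescriptions form a function $\tau$ on a set $R_\tau$ of entries, and we call $\tau$ a *term*. Each variable of $\mathbf W$ has at least one entry in $R_\tau$.

The terms partition $E$. For a c-component $\mathbf C$ of $\mathcal G[\mathbf W]$, let $R_{\tau,\mathbf C}$ consist of the entries in $R_\tau$ that belong to variables in $\mathbf C$. Independence gives the factorization of [3]:

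$$P(E)=\sum_\tau\ \prod_{\mathbf C}P\bigl(e=\tau(e)\text{ for all }e\in R_{\tau,\mathbf C}\bigr).\tag{2}$$

### 2.2 Tools for Perturbing a Model

Choose a distribution $p_e$ for each entry $e$, and let $p=\bigotimes_e p_e$. Call two entries *adjacent* if they belong to the same variable or to variables joined by a bidirected edge.

**Definition 1 (Bump).** Let $S$ be a nonempty connected set of entries. A *bump on $S$* is a signed measure on tables of the form

$$b=\bigotimes_{e\in S}g_e\otimes\bigotimes_{e\notin S}p_e,\qquad\text{where }\sum_a g_e(a)=0\text{ for each }e\in S.$$

The negative of a bump is a bump. Summing over the values of one entry gives the rule

$$b(H)=0\quad\text{if some entry of }S\text{ is irrelevant to the event }H.\tag{3}$$

**Lemma 1 (Realization).** *Let $p$ be strictly positive, and let $b_1,\dots,b_m$ be bumps on sets $S_1,\dots,S_m$ that have an entry in common. For every small enough $\varepsilon\ge0$, the measure $p+\varepsilon\sum_i b_i$ is strictly positive and is the table distribution of an SCM inducing $\mathcal G$.*

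*Proof.* Write $g_{i,e}$ for the zero-sum factors of $b_i$. Choose a spanning tree of each $S_i$, and place independent uniform signs $\pm1$ on the edges of all these trees. For $e\in S_i$, let $\sigma_{i,e}$ be the product of the signs on the edges of tree $i$ that meet $e$. Given the signs, draw the entries independently, with $e$ distributed as

$$p_e+\sum_{i:\,e\in S_i}\varepsilon^{1/|S_i|}\,\sigma_{i,e}\,g_{i,e}.\tag{4}$$

For small $\varepsilon$ this is a strictly positive probability distribution.

This defines an SCM whose exogenous variables are the signs and one private noise per variable. Each sign is used by one variable or by the two ends of a bidirected edge. After adding an unused shared exogenous variable for each bidirected edge, the SCM induces exactly $\mathcal G$.

To find the table distribution, multiply (4) over all entries, expand, and average over the signs. A summand is specified by disjoint sets $A_i\subseteq S_i$, where $A_i$ consists of the entries that contribute $g_{i,e}$. If some $A_i$ is neither empty nor $S_i$, an edge of tree $i$ has exactly one end in $A_i$. Its sign occurs once, so the summand averages to zero. Since the $S_i$ intersect, at most one $A_i$ can equal $S_i$. The remaining summands are therefore $p$ and, as each sign occurs twice, the measures $\varepsilon b_i$. ∎

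Next we find a bump that changes the query. The idea is to freeze the other entries so that only one term of (2) is left.

**Lemma 2 (Detection).** *Let $\tau$ be a term and let $S\subseteq R_\tau$ be nonempty and connected. Suppose that every proper descendant of a variable with an entry in $S$ has at most one entry in $R_\tau$. For each $e\in S$, choose any value $\bar\tau(e)\ne\tau(e)$. Then, for some strictly positive $p$, the bump $b$ on $S$ with factors $g_e=\delta_{\tau(e)}-\delta_{\bar\tau(e)}$ satisfies $b(E)>0$.*

*Proof.* Freeze the entries outside $S$ as follows. Those in $R_\tau$ take the values given by $\tau$. If a variable has exactly one entry $e$ in $R_\tau$, all its other entries take a value different from $\tau(e)$. The rest take arbitrary values.

We claim that $E$ now holds exactly when $S$ agrees with $\tau$. Agreement clearly implies $E$. Suppose that $S$ does not agree with $\tau$. Then some node is *wrong*, meaning that its value differs from the assignment $\mathbf w_*$ behind $\tau$. A topologically earliest wrong node reads its prescribed entry, so that entry lies in $S$.

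If this node is outside $\mathbf Y_*$, it is an argument of another node $N$. By hypothesis, the variable of $N$ has exactly one entry in $R_\tau$. Having a wrong argument, $N$ reads a different entry, so $N$ is wrong too. Repeating this step leads to a wrong node in $\mathbf Y_*$, and $E$ fails.

Hence, if each $p_e$ with $e\notin S$ is the point mass at its frozen value, then $b(E)=\prod_{e\in S}g_e(\tau(e))=1$. Since $b(E)$ is a polynomial in the $p_e$, it stays positive for nearby strictly positive choices. ∎

The last tool imitates a bump by bumps on a larger set. Call $\mathbf F\supseteq\mathbf C$ a *cover* of $\mathbf C$ if $\mathcal G[\mathbf F]$ has a single c-component and every variable of $\mathbf F\setminus\mathbf C$ has a child in $\mathbf F$. A union of covers of a nonempty set is again a cover. Proper covers play the role of the hedges of [12].

**Lemma 3 (Imitation).** *Let $b$ be a bump on $S=\mathbf C[\mathbf v^0]$, and let $\mathbf F$ be a cover of $\mathbf C$. There is a sum $b_{\mathbf F}$ of bumps, each on a set containing $S$ and an entry of every variable in $\mathbf F$, such that*

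$$b_{\mathbf F}\bigl(D(\mathbf A,\mathbf v)\bigr)=\mathbb 1[\mathbf F\subseteq\mathbf A]\;b\bigl(D(\mathbf A,\mathbf v)\bigr)\quad\text{for all }\mathbf A,\mathbf v.\tag{5}$$

*Moreover, $b_{\mathbf C}=b$.*

*Proof.* Let $\mathbf K=\bigcup_{V\in\mathbf F}\mathbf{Pa}_V$, which contains $\mathbf F\setminus\mathbf C$. For each assignment $\mathbf k$ to $\mathbf K$ with $\mathbf C[\mathbf k]=S$, modify $b$ as follows. For every $V\in\mathbf F\setminus\mathbf C$, replace the factor $p_e$ at $e=V[\mathbf k]$ by $p_e-\delta_a$, for some value $a\ne\mathbf k(V)$. The new factor sums to zero and agrees with $p_e$ at $\mathbf k(V)$. The result is a bump $b_{\mathbf k}$ on the connected set $\mathbf F[\mathbf k]$. Put $b_{\mathbf F}=\sum_{\mathbf k}b_{\mathbf k}$. If $\mathbf F=\mathbf C$, the only summand is $b$.

The event $D=D(\mathbf A,\mathbf v)$ depends only on $\mathbf A[\mathbf v]$. By (3), both sides of (5) vanish unless $\mathbf F\subseteq\mathbf A$ and $\mathbf C[\mathbf v]=S$. In that case, again by (3), only $\mathbf k=\mathbf v\cap\mathbf K$ contributes. The event $D$ fixes each modified entry $V[\mathbf k]$ at the value $\mathbf k(V)$, where its factor is unchanged. Thus $b_{\mathbf k}(D)=b(D)$. ∎

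## 3 Completeness for Arbitrary Observations and Experiments

Let $\mathbb Z$ be any collection of subsets of $\mathbf V$. The data are the distributions $P_{\mathbf z}(\mathbf V)$ for all $\mathbf Z\in\mathbb Z$ and all values $\mathbf z$. Equivalently, they are the functions $Q[\mathbf V\setminus\mathbf Z]$ for $\mathbf Z\in\mathbb Z$. Observational data correspond to $\mathbf Z=\emptyset$ and need not be present. A model is *positive* if these functions are strictly positive.

**Definition 2 (Identifiability).** $P(E)$ is *identifiable* from $\mathbb Z$ in $\mathcal G$ if any two positive SCMs that induce $\mathcal G$ and have the same data give it the same value.

We keep the domains fixed, subject to one condition:

> **(D)** A variable of $\mathbf W$ has at least three values if some node receives a constant as its argument for that variable.

Section 4 deduces the version in which the domains are left unspecified.

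**Definition 3 (Inconsistent factor [3, Def. 6]).** The factor of (2) indexed by $\tau$ and $\mathbf C$ is *inconsistent* if $R_{\tau,\mathbf C}$ contains either

- (i) an entry $e$ of a variable $T$, and an entry whose subscript gives $T$ a value $t\ne\tau(e)$; or
- (ii) two entries whose subscripts give different values to the same variable.

Two distinct entries of one variable always satisfy (ii). So a consistent factor has one entry per variable, and its values and subscripts fit into a single assignment $\mathbf v$. Then $R_{\tau,\mathbf C}=\mathbf C[\mathbf v]$, and the factor equals $Q[\mathbf C](\mathbf v)$.

To compute $Q[\mathbf C]$ from an experiment $\mathbf Z$ disjoint from $\mathbf C$, ctfID uses the procedure Identify [14]. It starts from $\mathbf T=\mathbf V\setminus\mathbf Z$ and repeats two steps until $\mathbf T$ stops changing:

- replace $\mathbf T$ by the c-component of $\mathcal G[\mathbf T]$ that contains $\mathbf C$;
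- replace $\mathbf T$ by the set of ancestors of $\mathbf C$ in $\mathcal G[\mathbf T]$, including $\mathbf C$.

Call the final set $\mathbf F_{\mathbf Z}$. It is a cover of $\mathbf C$ disjoint from $\mathbf Z$. Identify succeeds if $\mathbf F_{\mathbf Z}=\mathbf C$.

> **Algorithm 1: ctfID** [3]
>
> 1. Expand the query as in (2). If there are no terms, return $0$.
> 2. If some term has an inconsistent factor, return FAIL.
> 3. For each c-component $\mathbf C$ of $\mathcal G[\mathbf W]$, find $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf C$ on which Identify succeeds, and compute $Q[\mathbf C]$. If there is no such $\mathbf Z$, return FAIL.
> 4. Return (2), with each factor replaced by the corresponding value of $Q[\mathbf C]$.

**Theorem 1 (ctfID completeness).** *Assume* (D). *The probability $P(\mathbf Y_*=\mathbf y_*)$ is identifiable from $\mathbb Z$ in $\mathcal G$ exactly when ctfID does not fail, and in that case the returned expression equals it.*

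*Proof.* **Suppose that ctfID succeeds.** By (2), it suffices to check that $Q[\mathbf T]$ can be computed through each step of Identify.

If $V$ has no child in $\mathbf T$, summing $Q[\mathbf T]$ over its values gives $Q[\mathbf T\setminus\{V\}]$, by (1). Repeating this computes $Q[\mathbf A]$ for every $\mathbf A$ that is ancestral in $\mathcal G[\mathbf T]$. This includes the initial segments $\mathbf T^{\le V}$ and $\mathbf T^{<V}$ of a topological order. If instead $\mathbf A$ is a c-component of $\mathcal G[\mathbf T]$, then telescoping and independence give

$$Q[\mathbf A]=\prod_{V\in\mathbf A}\frac{Q[\mathbf A^{\le V}]}{Q[\mathbf A^{<V}]}=\prod_{V\in\mathbf A}\frac{Q[\mathbf T^{\le V}]}{Q[\mathbf T^{<V}]}.$$

Every denominator is at least $Q[\mathbf V\setminus\mathbf Z]>0$.

**Suppose that ctfID fails.** We find a strictly positive $p$ and a sum $\Delta$ of bumps, on sets with a common entry, such that

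$$\Delta(E)>0,\qquad \Delta\bigl(D(\mathbf V\setminus\mathbf Z,\mathbf v)\bigr)=0\quad\text{for all }\mathbf Z\in\mathbb Z\text{ and all }\mathbf v.\tag{6}$$

By Lemma 1, $p$ and $p+\varepsilon\Delta$ then come from positive SCMs that have the same data and different values of $P(E)$.

*Case 1: some term $\tau$ has two entries of one variable.* Take the topologically last variable with more than one entry in $R_\tau$, and let $S$ be the set of these entries. Lemma 2 gives a bump $b$ on $S$ with $b(E)>0$. No set $\mathbf A[\mathbf v]$ contains $S$, so $b$ vanishes on every $D(\mathbf A,\mathbf v)$ by (3). Take $\Delta=b$.

From now on, every term has exactly one entry per variable of $\mathbf W$. Lemma 2 therefore applies to every set $S=R_{\tau,\mathbf C}$.

*Case 2: some factor is inconsistent.* Let $S=R_{\tau,\mathbf C}$ be its set of entries, and take $\Delta=b$ from Lemma 2. Under (ii), no $\mathbf A[\mathbf v]$ contains $S$, and we conclude as in Case 1.

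Under (i), all nodes of $T$ are assigned the value $\tau(e)$, so $t$ is a constant argument. By (D) we can choose $\bar\tau(e)\notin\{\tau(e),t\}$, which makes $g_e(t)=0$. If $S\subseteq\mathbf A[\mathbf v]$, then $\mathbf v(T)=t$, so $D(\mathbf A,\mathbf v)$ requires $e=t$ and $b$ vanishes on it. If $S\not\subseteq\mathbf A[\mathbf v]$, it vanishes by (3).

*Case 3: all factors are consistent, and line 3 fails at $\mathbf C$.* Take any term $\tau$. Then $S=R_{\tau,\mathbf C}$ has the form $\mathbf C[\mathbf v^0]$. Let $b$ be the bump from Lemma 2, and let $\mathbb Z'$ consist of the members of $\mathbb Z$ disjoint from $\mathbf C$. For $J\subseteq\mathbb Z'$, the set $\mathbf F_J=\mathbf C\cup\bigcup_{\mathbf Z\in J}\mathbf F_{\mathbf Z}$ is a cover of $\mathbf C$. Using Lemma 3, put

$$\Delta=\sum_{J\subseteq\mathbb Z'}(-1)^{|J|}\,b_{\mathbf F_J}.$$

Every bump in this sum is on a set containing $S$. By (5),

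$$\Delta\bigl(D(\mathbf A,\mathbf v)\bigr)=b\bigl(D(\mathbf A,\mathbf v)\bigr)\;\mathbb 1[\mathbf C\subseteq\mathbf A]\prod_{\mathbf Z\in\mathbb Z'}\bigl(1-\mathbb 1[\mathbf F_{\mathbf Z}\subseteq\mathbf A]\bigr).$$

Let $\mathbf A=\mathbf V\setminus\mathbf Z$ with $\mathbf Z\in\mathbb Z$. If $\mathbf Z$ meets $\mathbf C$, then $\mathbf C\not\subseteq\mathbf A$. Otherwise $\mathbf Z\in\mathbb Z'$ and $\mathbf F_{\mathbf Z}\subseteq\mathbf A$. In both cases the right-hand side is zero.

Finally, let $J\ne\emptyset$. Because Identify failed, $\mathbf F_J$ strictly contains $\mathbf C$. It is connected by bidirected edges and $\mathbf C$ is a c-component of $\mathcal G[\mathbf W]$, so it contains a variable outside $\mathbf W$. The entries of that variable are irrelevant to $E$, and (3) gives $b_{\mathbf F_J}(E)=0$. Hence $\Delta(E)=b(E)>0$, which proves (6). ∎

For a causal effect $P_{\mathbf x}(\mathbf y)$, each variable of $\mathbf W$ has one node and $\mathbf W$ avoids $\mathbf X$. All factors are then consistent and (D) is vacuous. So the criterion of [7, 8] follows, even when all variables are binary.

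**Corollary 1.** *Fix any finite domains with at least two values, and any values $\mathbf x,\mathbf y$ of disjoint sets $\mathbf X,\mathbf Y$. Let $\mathbf W$ be the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. Then $P_{\mathbf x}(\mathbf y)$ is identifiable from $\mathbb Z$ exactly when, for each c-component of $\mathcal G[\mathbf W]$, Identify succeeds on some $\mathbf Z\in\mathbb Z$ disjoint from it.*

## 4 Relation with the Original Statement and Earlier Proofs

**Unspecified domains.** In [3], domain sizes are not part of the input, and summation indices are symbols. This version of the theorem follows from Theorem 1, and its algorithm need not list the terms.

Label the nodes in topological order, with each constant serving as its own label. Nodes of one variable whose arguments have the same labels form a class. If a class meets $\mathbf Y_*$, label it by the required value, and return $0$ if two required values differ. Otherwise give it a fresh symbol. Then test (i) and (ii) on labels, and continue with line 3. This takes polynomial time. The merging is that of make-cg [13]; see also [9].

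By induction, every term arises by substituting values for the symbols. If the labels pass the test, each variable has one class, and every substitution is a term with consistent factors. A returned expression is therefore valid on all domains, since that direction of the proof did not use domain sizes.

Conversely, on large enough domains we can give the symbols distinct values that differ from all the constants. This produces a term with exactly the conflicts shown by the labels. So if the symbolic procedure fails, Algorithm 1 fails on all large domains, where (D) holds and Theorem 1 supplies two witnesses.

For fixed domains, (D) cannot simply be omitted. With $X\to Y$, $X\leftrightarrow Y$ and binary $X$, the inconsistent factor $P(Y_0=y,X=1)$ equals $P(Y_0=y)-P(Y=y,X=0)$. This is the familiar identity for the effect of a binary treatment on the treated.

**Vanishing summands.** The pseudocode in [3] looks for contradictions only within $\mathbf Y_*$. We also discard contradictory assignments after the expansion, and the theorem requires this reading. In the chain $X\to W\to Y$,

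$$P(X=x,Y=y,Y_x=y)=\sum_{w,w'}P(X=x)\,P(W_x=w,W_x=w')\,P(Y_w=y,Y_{w'}=y).$$

The left-hand side is the observable $P(X=x,Y=y)$. For $w\ne w'$ the last factor is inconsistent, but the summand is zero and must not cause failure. Discarding such summands can only turn a failure into a success, and that success is always correct. So the two readings differ only on queries for which the literal statement is false.

**Positivity.** The ratios computed by Identify need a positivity assumption, whose importance was pointed out in [7]. Our witnesses give positive probability to every table. Failure thus implies non-identifiability whether or not positivity is imposed.

**Earlier proofs.** The route taken in [3] needs non-identifiability of inconsistent factors (Thm. 4 there). It also needs non-identifiability of c-factors that no single experiment identifies, which is the problem solved in [7, 8]. It then passes from a factor to the product (Cor. 1) and from the product to the sum (Lemma 2). Here, Lemma 2 works with the whole query from the start, so neither passage is needed. Inconsistent factors are settled by inspection, and the completeness theorem of [7, 8] is replaced by Lemma 3 and one alternating sum. A different way to shorten such arguments is to extend elementary witness pairs by graph operations, as Karvanen [6] does for data fusion and missing data.

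Several ingredients are borrowed. Response tables are from Balke and Pearl [1]. The expansion (2) and the notion of inconsistency are from [3], and the success direction is the argument of Tian and Pearl [14]. Parities along a bidirected tree appear in the hedge construction of Shpitser and Pearl [12]. Kivva et al. [7] also look for a direction that fixes the data and moves the query linearly. The closest relative of Lemma 1 is Evans's use of products of zero-sum functions to compute the tangent cone of a latent-variable model at the uniform distribution [4]. What we add is the exact realization of overlapping bumps on response tables, the isolation of one term, and the cancellation across experiments.

## 5 Conclusions

We proved the completeness of ctfID (Theorem 1) from three elementary facts. Overlapping bumps are realized by SCMs (Lemma 1), a suitable bump changes the query (Lemma 2), and it can be imitated on any cover (Lemma 3). The proof applies directly to nested queries and gives positive witnesses on prescribed domains. It also contains the completeness of causal effect identification from arbitrary experiments (Corollary 1). The separate extension in [3] to conditional queries is not treated here.

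## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.

[2] E. Bareinboim, J. D. Correa, D. Ibeling and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*, ACM, 2022.

[3] J. D. Correa, S. Lee and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021. arXiv:2107.03190. Numbering follows the arXiv version.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2018. arXiv:1501.02103.

[5] Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*, 2006.

[6] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

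[7] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022. arXiv:2206.01081.

[8] S. Lee, J. D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[9] M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.

[10] J. Pearl. *Causality: Models, Reasoning, and Inference*. Second edition, Cambridge University Press, 2009.

[11] A. Raghavan and E. Bareinboim. Causal identification from counterfactual data: completeness and bounding results. Technical Report R-144, Causal AI Lab, Columbia University, 2026.

[12] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[13] I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*, 2007. arXiv:1206.5294.

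[14] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
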